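\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Reconstructing a smooth state-independent cost function in a mean-field game model from one curve of scalar data}
\author{Claude}
\date{Autonomous unpublished manuscript}

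\begin{document}

\maketitle

\begin{abstract}
We study the recovery of a running cost $F=F(m)$ in a second-order mean-field game with quadratic Hamiltonian and reflecting boundary. Ren, Soedjak, Wang and Zhai showed that a holomorphic $F$ with $F'(1)>0$ is determined by two averages of the initial value function, measured for all probability densities near the uniform one. We show that either average, measured along a single curve of probability densities, is enough. The cost only has to be smooth, with $F'(1)$ outside the discrete set of negative numbers at which the linearized game is not uniquely solvable. One fixed explicit curve determines every such $F$ near $m=1$, and a curve chosen from a priori bounds determines $F$ on $(0,\infty)$. On compact intervals the reconstruction is H\"older stable under a priori Gevrey bounds of any order. When $F$ is not monotone, the data are taken on the equilibrium that stays close to the heat flow of the initial density.
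\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We ask how much information is needed to identify the running cost of a mean-field game (MFG). The game is played during a time $T>0$ in a smooth bounded domain $\Omega\subset\bbR^d$, $d\ge1$, with $|\Omega|=1$. Its value function $u$ and population density $m$ solve
\begin{equation}\label{EQ:MFG}
\left\{\begin{array}{ll}
-\partial_t u-\Delta u+\frac12|\nabla u|^2=F(m) & \text{in }\Omega\times(0,T),\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla u)=0 & \text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu m=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,T)=0,\quad m(\cdot,0)=m_0 & \text{in }\Omega.
\end{array}\right.
\end{equation}
The unknown is the function $F$ of one variable. An experiment consists in prescribing a probability density $m_0$ and recording one of the numbers
\begin{equation}\label{EQ:Data}
V:=\int_\Omega u(\bx,0)\,d\bx,\qquad W:=\int_\Omega u(\bx,0)\,m_0(\bx)\,d\bx .
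\end{equation}

This problem was introduced by Ren, Soedjak, Wang and Zhai~\cite{RSWZ}. Their Theorem~2.1 states that an entire function $F$ with $F'(1)>0$ is determined by the pair $(V,W)$, known for all probability densities in a $C^{2+\alpha}$ neighborhood of $1$. Two functions on an infinite-dimensional set are thus used to find a sequence of Taylor coefficients. Our purpose is to show that one function of one variable suffices, even when $F$ is neither analytic nor increasing, and to estimate the stability of the reconstruction.

Inverse problems for MFG systems now have a large literature; see the surveys~\cite{LLZ-survey,Ren-survey}. Running costs that may depend on the state, and are analytic in the density, are recovered by higher-order linearization in~\cite{LMZ,LZ22,LZ24,RSW,LLZ}. These works use function-valued measurements and infinite-dimensional families of inputs. Lipschitz stability for spatial coefficients and sources is obtained from Carleman estimates in~\cite{ILY,IY}. For scalar equations, the recovery of a nonlinearity from a single function of one variable is a classical subject~\cite{DR,CD}; see also~\cite{KLWZ}. We are not aware of an earlier result that recovers a non-analytic cost in~\eqref{EQ:MFG} from a one-parameter family of scalar data.

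Our costs are subject to one condition besides smoothness. Let $(\phi_k)_{k\ge0}$ be an orthonormal basis of Neumann eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. For $\lambda>0$ and $c\in\bbR$, put
\begin{equation}\label{EQ:Theta}
\Theta_{\lambda,c}(t):=\cosh(Gt)+\lambda\,\frac{\sinh(Gt)}{G},\qquad G:=\sqrt{\lambda(\lambda+c)},
\end{equation}
and
\[
\Sigma:=\{c\in\bbR:\ \Theta_{\lambda_k,c}(T)=0\text{ for some }k\ge1\}.
\]
The function $c\mapsto\Theta_{\lambda,c}(T)$ is entire, and it is positive for $c\ge-\lambda$. Hence $\Sigma$ is a closed discrete subset of $\bbR$ contained in $(-\infty,-\lambda_1)$. As we will see, it consists exactly of the values of $F'(1)$ for which the linearization of~\eqref{EQ:MFG} at $m=1$ has a nontrivial kernel.

\begin{definition}\label{DEF:Admissible}
A function $F:(0,\infty)\to\bbR$ is \emph{admissible} if\\[1ex]
(i) $F$ is of class $C^\infty$;\\[1ex]
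(ii) $F'(1)\notin\Sigma$.\\[1ex]
A set $\cA$ of admissible functions is an \emph{admissible class} if $\inf_{F\in\cA}\operatorname{dist}(F'(1),\Sigma)>0$ and $\sup_{F\in\cA}\|F\|_{C^k(I)}<\infty$ for every $k$ and every compact interval $I\subset(0,\infty)$.
\end{definition}

Every smooth $F$ with $F'(1)\ge-\lambda_1$ is admissible, and every finite set of admissible functions is an admissible class.

We will use initial densities whose deviation from $1$ is concentrated but not necessarily small. The following well-posedness result covers them. We write $Q:=\overline\Omega\times[0,T]$ and denote the Neumann heat semigroup by $e^{t\Delta}$.

\begin{theorem}\label{THM:Forward}
Let $\cA$ be an admissible class and let $R>1$. There are $\delta,\delta',C>0$ such that the following holds for all $F\in\cA$ and all $m_0\in C^{2+\alpha}(\overline\Omega)$ with
\[
\partial_\nu m_0=0,\qquad R^{-1}\le m_0\le R,\qquad \|m_0-1\|_{L^{d+3}(\Omega)}\le\delta'.
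\]
(a) System~\eqref{EQ:MFG} has exactly one classical solution with $\|\nabla u\|_{C(Q)}+\|m-e^{t\Delta}m_0\|_{C(Q)}\le\delta$. It satisfies
\[
\|\nabla u\|_{C(Q)}+\|m-e^{t\Delta}m_0\|_{C(Q)}\le C\|m_0-1\|_{L^{d+3}(\Omega)}.
\]
(b) The map $m_0\mapsto(\nabla u,m)$ is the restriction of a $C^\infty$ map from an open subset of $C(\overline\Omega)$ to $C(Q)^{d+1}$. Its derivatives of each order are bounded uniformly in $F$ and $m_0$.
\end{theorem}

The data~\eqref{EQ:Data} always refer to this solution. It does not depend on the choice of $\cA$ and $R$, because the sets in which uniqueness holds are nested. If $F$ is nondecreasing, it is the only classical solution, by the monotonicity argument of Lasry and Lions~\cite{LL}.

Section~\ref{SEC:Uniqueness} describes the curve of initial densities, states the main theorem and compares it with earlier work. Section~\ref{SEC:Proof} contains the proofs, including that of Theorem~\ref{THM:Forward}. Section~\ref{SEC:Conclusion} lists what remains open.

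\section{Uniqueness and stability of reconstruction}
\label{SEC:Uniqueness}

Fix a point $\bx_0\in\Omega$ and functions $\chi,\psi\in C_c^\infty(\Omega)$ such that $0\le\chi\le1$, $\psi\ge0$, $\int_\Omega\psi=1$, and $\chi=1$, $\psi=0$ near $\bx_0$. For $\eps>0$, set
\[
g_\eps(\bx):=\chi(\bx)e^{-|\bx-\bx_0|^2/4\eps^2}-\psi(\bx)\int_\Omega\chi(\bx')e^{-|\bx'-\bx_0|^2/4\eps^2}\,d\bx'.
\]
Given a smooth positive function $\eps_0$ on $(-1,\infty)$, for instance a constant, we define
\begin{equation}\label{EQ:Curve}
m_0^s:=1+s\,g_{\eps(s)},\qquad \eps(s):=\eps_0(s)\,|s|^{\beta},\qquad \beta:=\frac1{d+8},
\end{equation}
for $s\in(-1,\infty)\setminus\{0\}$, and $m_0^0:=1$. Thus $m_0^s$ has total mass $1$. Near $\bx_0$ it is the uniform density plus a Gaussian crowd (or hole, if $s<0$), and $m_0^s(\bx_0)=1+s$. There is one experiment for each value $1+s$ of the density.

Choose one of the two quantities $V$ and $W$ once and for all, and let $\cM_F(s)$ be its value for the cost $F$ and the initial density $m_0^s$.

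\begin{theorem}\label{THM:Main}
Let $\cA$ be an admissible class. There is a continuous function $\eps_*:(-1,\infty)\to(0,1)$, depending only on $\cA,\Omega,T,\bx_0,\chi,\psi$, with the following property. Let $R>1$, let $J:=[R^{-1}-1,R-1]$, and assume that $\eps(s)\le\eps_*(s)$ on $J$. Then $m_0^s$ is a positive probability density and $\cM_F(s)$ is defined, for all $s\in J$ and $F\in\cA$. For $F_1,F_2\in\cA$, put
\[
\cE:=\sup_{s\in J}|\cM_{F_1}(s)-\cM_{F_2}(s)|.
\]
(a) We have $\cE=0$ if and only if $F_1=F_2$ on $[R^{-1},R]$.\\[1ex]
(b) For every $\vartheta\in(0,1)$ there is a constant $C$ such that, if $0<\cE\le1$,
\[
\|F_1-F_2\|_{C([R^{-1},R])}\le C\exp\big(-|\log\cE|^{\vartheta}\big).
\]
(c) Suppose that for some $C_0,\varsigma\ge1$, all $F\in\cA$ satisfy the Gevrey bounds
\begin{equation}\label{EQ:Gevrey}
|F^{(k)}|\le C_0^{k+1}(k!)^{\varsigma}\quad\text{on }[R^{-1},R],\qquad k\ge0.
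\end{equation}
Then there are $C,\kappa>0$ such that
\[
\|F_1-F_2\|_{C([R^{-1},R])}\le C\cE^{\kappa}.
\]
The constants in (b) and (c) do not depend on the pair $F_1,F_2\in\cA$.
\end{theorem}

\begin{corollary}\label{COR:Main}
(i) For every admissible class $\cA$ one can choose $\eps_0$ so that the function $\cM_F$ on $(-1,\infty)$ determines $F\in\cA$ on all of $(0,\infty)$.\\[1ex]
(ii) Take $\eps_0\equiv1$. If $F_1$ and $F_2$ are any admissible functions and $\cM_{F_1}(s)=\cM_{F_2}(s)$ for $s$ near $0$, then $F_1=F_2$ near $1$. If they are also real analytic, then $F_1=F_2$ on $(0,\infty)$.
\end{corollary}

\begin{proof}
For (i), choose $\eps_0$ so that $\eps\le\eps_*$ on $(-1,\infty)$ and apply Theorem~\ref{THM:Main}(a) for every $R$. For (ii), take $\cA=\{F_1,F_2\}$. Since $\eps(s)\to0$ as $s\to0$, we have $\eps\le\eps_*$ on $J$ when $R$ is close to $1$.
\end{proof}

Part (ii) contains~\cite[Theorem 2.1]{RSWZ}, the costs being real on the real axis. Indeed, $\|m_0^s-1\|_{C^3}\le C|s|^{1-3\beta}\to0$ as $s\to0$. So a short piece of the curve lies in any $C^{2+\alpha}$ neighborhood of $1$, and on that piece the solution used in~\cite{RSWZ} is the one in Theorem~\ref{THM:Forward}.

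Theorem~\ref{THM:Main} goes further in three respects. First, the data are one real function of one real variable, just like the unknown, and every input is still a probability density. Secondly, analyticity is removed, and the sign condition is replaced by unique solvability of the linearized forward problem. Without analytic continuation, $F$ has to be recovered at each density separately. Part (a) identifies exactly the densities at which this is possible. Thirdly, the reconstruction is stable. The modulus in (b) is better than any power of $|\log\cE|^{-1}$, and for $\varsigma>1$ the classes in (c) allow compactly supported perturbations of $F$.

Several ingredients of the proof come from earlier work. The Taylor coefficients of $F$ at $1$ are found by linearization, using the explicit solution of the linearized system in~\cite{RSWZ}. Adjoint integral identities of the type in Lemma~\ref{LEM:Identity} were used for semilinear heat equations by Cannon and DuChateau~\cite{CD}. The idea of probing a nonlinearity with concentrated Gaussians, and of reading the data as a convolution in the logarithm of the amplitude, is taken from the work of Killip, Murphy and Visan on nonlinear Schr\"odinger equations~\cite{KMV,KMV2}. They send the width to zero at each fixed amplitude, which requires a two-parameter family.

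On a curve that limit is not available, and we work with an exact equation instead. The part of the population with $|m-1|\gtrsim|s|\eps^{1/30}$ contributes a Volterra operator that can be inverted. The remaining part depends on the long-time behavior of the game, and we can estimate it only with a loss of derivatives of $F_1-F_2$. Because the width in~\eqref{EQ:Curve} is a power of the amplitude, this loss occurs at the much smaller scale $|s|^q$ with $q>1$, and an iteration over scales removes it. The varying width is also what allows a single scalar to separate $F'(1)$ from $F''(1)$.

\section{Proof of Theorem~\ref{THM:Main}}
\label{SEC:Proof}

All constants below are uniform for costs in $\cA$ and for $s$ in compact subsets of $(-1,\infty)$. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $O(\eps^\infty)$ for a quantity that is $O(\eps^n)$ for every $n$.

The condition ``$\eps$ small'' is imposed finitely many times. Each time, the threshold is obtained with $s$ and $\eps$ treated as independent parameters. It is locally uniform in $s$ and does not involve the function $\eps_0$. We take for $\eps_*$ a continuous positive function below all these thresholds. The other constants may depend on $\eps_0$ and $R$. Since $F_1-F_2$ is uniformly bounded on $[R^{-1},R]$, we may assume that $\cE\le1$.

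\subsection{The forward problem}

Let $p_t(\bx,\bx')$ be the Neumann heat kernel, and define
\begin{align*}
(\cB h)(\bx,t)&:=\int_t^T\!\!\int_\Omega\nabla_{\bx}p_{t'-t}(\bx,\bx')\,h(\bx',t')\,d\bx'dt',\\
(\cD\bz)(\bx,t)&:=-\int_0^t\!\!\int_\Omega\nabla_{\bx'}p_{t-t'}(\bx,\bx')\cdot\bz(\bx',t')\,d\bx'dt'.
\end{align*}
Note that $\cB1=0$. We use the following standard facts~\cite{GM,LSU}. For $0<t\le T$ one has $|\nabla p_t|\le Ct^{-(d+1)/2}e^{-|\bx-\bx'|^2/Ct}$. Consequently $\cB$ and $\cD$ are bounded from $L^{r}(Q)$ to $L^{r'}(Q)$ whenever $0\le1/r-1/r'<1/(d+2)$. Moreover, they map $L^{d+3}(Q)$ boundedly into a H\"older space, and hence compactly into $C(Q)$.

\begin{proof}[Proof of Theorem~\ref{THM:Forward}]
Let $c=F'(1)$, and consider on $C(Q)^{d+1}$ the operator
\[
L_c(\bz,\rho):=(\bz-c\,\cB\rho,\ \rho-\cD\bz).
\]
It is a compact perturbation of the identity. An element of its kernel has the form $(\nabla v,\rho)$, where the coefficients $U(t)$ and $M(t)$ of $v$ and $\rho$ along $\phi_k$ satisfy, with $\lambda=\lambda_k$,
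\begin{equation}\label{EQ:ODE}
-U'+\lambda U=cM,\qquad M'+\lambda M+\lambda U=0,\qquad U(T)=0,
\end{equation}
and $M(0)=0$. For $k=0$ this gives $M=U=0$. For $k\ge1$, system~\eqref{EQ:ODE} is equivalent to $M''=\lambda(\lambda+c)M$ with $M'(T)=-\lambda M(T)$, so $M$ is a multiple of $\Theta_{\lambda,c}(T-t)$. Thus $L_c$ is injective, and hence invertible, exactly when $c\notin\Sigma$. By continuity in $c$, the norm of $L_c^{-1}$ is bounded uniformly for $F\in\cA$.

Write $\bz=\nabla u$ and $m=1+n$, where $n=n_0+\rho$ and $n_0=e^{t\Delta}m_0-1$. By Duhamel's formula, a classical solution satisfies
\begin{equation}\label{EQ:Fixed}
L_c(\bz,\rho)=\Big(\cB\big[F(1+n)-F(1)-c\rho-\tfrac12|\bz|^2\big],\ \cD[n\bz]\Big).
\end{equation}
At $(\bz,\rho)=0$ the right side has norm at most $C\|n_0\|_{L^{d+3}}\le C\|m_0-1\|_{L^{d+3}}$. On the ball of radius $\delta\le1/(4R)$, its derivative in $(\bz,\rho)$ has norm at most $C(\|n_0\|_{L^{d+3}}+\delta)$, because $|F'(1+n)-c|\le C|n|$. Choose first $\delta$ and then $\delta'$ small. The contraction principle gives a unique solution of~\eqref{EQ:Fixed} in the ball, with the bound in (a).

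The right side of~\eqref{EQ:Fixed} is a smooth function of $(m_0,\bz,\rho)$ in the uniform norms, with uniformly bounded derivatives. So (b) follows from the implicit function theorem.

It remains to check that the fixed point is a classical solution. The functions $\bz$ and $m$ are H\"older continuous. By Schauder theory, the Neumann problem $-\partial_tu-\Delta u=F(m)-\frac12|\bz|^2$, $u(\cdot,T)=0$, has a classical solution, and $\nabla u=\bz$. The linear Fokker--Planck equation with this drift has a classical solution $\tilde m$. Both $m$ and $\tilde m$ solve $m=e^{t\Delta}m_0+\cD[m\bz]$, so they agree by Gronwall's inequality.
\end{proof}

We now apply this to the curve~\eqref{EQ:Curve}. Introduce the scaled variables and the Gaussian
\[
\by=\frac{\bx-\bx_0}{\eps},\qquad \tau=\frac t{\eps^2},\qquad H:=(1+\tau)^{-d/2}\exp\Big(-\frac{|\by|^2}{4(1+\tau)}\Big).
\]
We use the same letter for a function of $(\bx,t)$ and for its expression in $(\by,\tau)$.

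Let $p^0_t$ be the heat kernel of $\bbR^d$ centered at $\bx_0$, so that $H=(4\pi\eps^2)^{d/2}p^0_{t+\eps^2}$. The function $\chi p^0_t$ satisfies the Neumann condition and solves the heat equation up to an error $O(t^\infty)$. By Duhamel's formula,
\begin{equation}\label{EQ:Kac}
p_t(\cdot,\bx_0)=\chi p^0_t+O(t^\infty)\quad\text{uniformly on }\overline\Omega,\qquad 0<t\le T+1.
\end{equation}
It follows that, uniformly on $\overline\Omega$ and on $Q$ respectively,
\begin{equation}\label{EQ:Free}
g_\eps=(4\pi\eps^2)^{d/2}\big(p_{\eps^2}(\cdot,\bx_0)-\psi\big)+O(\eps^\infty),\qquad e^{t\Delta}g_\eps=H+O(\eps^d).
\end{equation}

We also have $-C\eps^d\le g_\eps\le1$ and $\|g_\eps\|_{L^{d+3}}\le C\eps^{d/(d+3)}\le C\eps^{1/4}$. Hence, for $\eps$ small, $m_0^s$ is a positive probability density to which Theorem~\ref{THM:Forward} applies. Let $(u_j,m_j)$ be the solution with cost $F_j$, and for $s\neq0$ put $N_j:=(m_j-1)/s$. Then
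\begin{equation}\label{EQ:Close}
\|\nabla u_j/s\|_{C(Q)}+\|N_j-H\|_{C(Q)}+\|N_j\|_{L^{d+3}(Q)}\le C\eps^{1/4}.
\end{equation}

\subsection{An integral identity}

From now on we write
\[
f(z):=F_1(1+z)-F_2(1+z),\qquad N:=N_2,\qquad E:=\cM_{F_1}-\cM_{F_2}.
\]
Let $\mu_0:=1$ if the measurement is $V$, and $\mu_0:=m_0^s$ if it is $W$. Set
\[
\bb:=\tfrac12(\nabla u_1+\nabla u_2),\qquad \hat m:=\tfrac12(m_1+m_2),\qquad \Gamma:=\int_0^1F_1'\big(m_2+\theta(m_1-m_2)\big)\,d\theta .
\]

\begin{lemma}\label{LEM:Identity}
For $\eps$ small, the system
\begin{equation}\label{EQ:Adjoint}
\left\{\begin{array}{ll}
-\partial_tw-\Delta w+\bb\cdot\nabla w=\Gamma\mu, & w(\cdot,T)=0,\\
\partial_t\mu-\Delta\mu-\nabla\cdot(\mu\bb+\hat m\nabla w)=0, & \mu(\cdot,0)=\mu_0,
\end{array}\right.
\end{equation}
with Neumann conditions has a solution with $|\nabla w|+|\mu-1|\le C|s|$ on $Q$, and
\begin{equation}\label{EQ:Identity}
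E(s)=\int_Qf(sN)\,\mu\,d\bx\,dt .
\end{equation}
\end{lemma}

\begin{proof}
With $c_1=F_1'(1)$, the integral form of~\eqref{EQ:Adjoint} is
\begin{equation}\label{EQ:Adjoint Int}
L_{c_1}(\nabla w,\mu-1)=\Big(\cB\big[(\Gamma-c_1)\mu-\bb\cdot\nabla w\big],\ e^{t\Delta}\mu_0-1+\cD\big[\mu\bb+(\hat m-1)\nabla w\big]\Big).
\end{equation}
By~\eqref{EQ:Close}, the coefficients $\Gamma-c_1$, $\bb$ and $\hat m-1$ are $O(|s|\eps^{1/4})$ in $L^{d+3}(Q)$. So~\eqref{EQ:Adjoint Int} is solved by a Neumann series in $C(Q)^{d+1}$, which gives the bound. The solution is classical, as in the previous proof.

The differences $\bar u=u_1-u_2$ and $\bar m=m_1-m_2$ satisfy
\[
-\partial_t\bar u-\Delta\bar u+\bb\cdot\nabla\bar u=\Gamma\bar m+f(sN),\qquad
\partial_t\bar m-\Delta\bar m-\nabla\cdot(\bar m\bb+\hat m\nabla\bar u)=0,
\]
with $\bar u(\cdot,T)=0$ and $\bar m(\cdot,0)=0$. Integration by parts gives
\[
\frac{d}{dt}\int_\Omega(\bar u\mu-w\bar m)\,d\bx=-\int_\Omega f(sN)\,\mu\,d\bx.
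\]
Integrating over $(0,T)$ and using $E=\int_\Omega\bar u(\cdot,0)\mu_0$, we obtain~\eqref{EQ:Identity}.
\end{proof}

We will need derivatives of $N$ and $\mu$ along the curve. Each half of the curve is parametrized by $\sigma:=\log|s|$, so that $\partial_\sigma=s\partial_s$. All $\sigma$-derivatives of $\log\eps$ of positive order are bounded for $s\in J\setminus\{0\}$.

\begin{lemma}\label{LEM:Regularity}
Let $\eps$ be small.\\[1ex]
(a) For every $k\ge0$, the derivatives $\partial_\sigma^kN$ and $\partial_\sigma^k\mu$, taken at fixed $(\bx,t)$, are uniformly bounded on $Q$.\\[1ex]
(b) In the region $\tau\ge0$, $|\by|+\tau\le\eps^{-1/2}$, the functions $N$ and $\mu$ are smooth in $(\by,\tau,\sigma)$. In these variables,
\[
|\partial_{\by,\tau}^{\alpha}\partial_\sigma^kN|+|\partial_{\by,\tau}^{\alpha}\partial_\sigma^k\mu|\le C_{\alpha,k}(1+|\by|+\tau)^k
\]
for all multi-indices $\alpha$ and all $k\ge0$. The constants $C_{\alpha,0}$ do not depend on $\eps_0$.
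\end{lemma}

\begin{proof}
Let $Y=(Y^+,Y^-)$, where $Y^+=(N_1,N_2,\mu)$ and $Y^-=(\nabla u_1/s,\nabla u_2/s,\nabla w)$. The functions $(\eps\partial_\eps)^kg_\eps$ are bounded, so $\partial_\sigma^k(m_0^s-1)=O(|s|)$ in $C(\overline\Omega)$. By Theorem~\ref{THM:Forward} and the chain rule, $\partial_\sigma^k(\nabla u_j,m_j-1)=O(|s|)$ in $C(Q)$. Differentiating~\eqref{EQ:Adjoint Int} in $\sigma$ then shows that every $\partial_\sigma^kY$ is bounded. This proves (a).

Each component $Y_i$ of $Y^\pm$ solves, in the sense of distributions, an equation
\begin{equation}\label{EQ:System}
(\pm\partial_t-\Delta)Y_i=\nabla\cdot\cN_i(s,Y).
\end{equation}
For example,
\begin{align*}
(\partial_t-\Delta)N_j&=\nabla\cdot\Big[(1+sN_j)\frac{\nabla u_j}s\Big],\\
(-\partial_t-\Delta)\frac{\nabla u_j}s&=\nabla\Big[N_j\int_0^1F_j'(1+\theta sN_j)\,d\theta-\frac s2\Big|\frac{\nabla u_j}s\Big|^2\Big].
\end{align*}
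The functions $\cN_i$ are smooth, with uniformly bounded derivatives on the relevant range. For each $k$, the bounded vector $(Y,\partial_\sigma Y,\dots,\partial_\sigma^kY)$ solves a system of the same form.

Now fix $s$ and pass to the variables $(\by,\tau)$. This multiplies the right sides in~\eqref{EQ:System} by $\eps\le1$. Near $\bx_0$, the initial values of the forward components are constants plus polynomials times $e^{-|\by|^2/4}$, with bounded coefficients.

We use the local estimates for $(\partial_\tau-\Delta)Y_i=\nabla\cdot\mathbf f$; see~\cite{LSU,Lieberman}. If $Y_i$ and $\mathbf f$ are bounded on a cylinder, then $Y_i$ is bounded in $C^{1/2,1/4}$ on a smaller cylinder. If $\mathbf f$ is bounded in $C^{l,l/2}$, with $l>0$ not an integer, then $Y_i$ is bounded in $C^{l+1,(l+1)/2}$ on a smaller cylinder. These estimates hold up to the final time, and also up to the initial time when the initial values are smooth. For the backward components, $\tau=0$ is the final time.

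Apply these estimates repeatedly to all components on cylinders of unit size. This bounds all $(\by,\tau)$-derivatives of each $\partial_\sigma^kY$ in the stated region, where $\partial_\sigma$ is still taken at fixed $(\bx,t)$. Joint smoothness follows by interpolation. For $k=0$, no derivative of $\eps_0$ has been used. Finally,
\[
\partial_\sigma|_{\by,\tau}=\partial_\sigma|_{\bx,t}+(\partial_\sigma\log\eps)(\by\cdot\nabla_\by+2\tau\partial_\tau),
\]
which gives (b).
\end{proof}

\subsection{The Taylor coefficients at the uniform density}

Call a quantity \emph{H\"older small} if its absolute value is at most $C\cE^\kappa$ for some $C,\kappa>0$ independent of $F_1,F_2\in\cA$. We will use the following observation, obtained by optimizing in $r$:
\begin{equation}\label{EQ:Optimize}
\begin{gathered}
\text{if } |x|\le C(r^{a}+r^{-a'}y)\text{ for all }0<r\le \bar r,\text{ with fixed }a,a',\bar r>0,\\
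\text{and }y\ge0\text{ is H\"older small, then }x\text{ is H\"older small.}
\end{gathered}
\end{equation}
Since $\cM_F(0)=TF(1)$, we have $|f(0)|\le\cE/T$. In the rest of this subsection $s$ tends to $0$ from above, so that $s\asymp\eps^{d+8}$.

\begin{lemma}\label{LEM:Low}
The numbers $f'(0)$ and $f''(0)$ are H\"older small.
\end{lemma}

\begin{proof}
\emph{Step 1: the quadratic part of the data.} Let $F\in\cA$, $c=F'(1)$ and $b=F''(1)$. Apply Taylor's formula to the solution map on the segment from $1$ to $m_0^s$. By Theorem~\ref{THM:Forward}(b), we have uniformly in $\eps$
\begin{equation}\label{EQ:Taylor}
m=1+sh+O(s^2),\qquad u=(T-t)F(1)+sv+O(s^2),\qquad \nabla u=s\nabla v+O(s^2)
\end{equation}
in $C(Q)$. Here $(v,h)$ solves the linearized system with $h(\cdot,0)=g_\eps$, and the expansion of $u$ follows from the other two by Duhamel's formula.

Let $\hat g_k=\int_\Omega g_\eps\phi_k$, so that $\hat g_0=0$. As in~\cite{RSWZ}, we have $h=\sum_{k\ge1}\hat g_kM_{\lambda_k}\phi_k$ and $v=\sum_{k\ge1}\hat g_kU_{\lambda_k}\phi_k$, where
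\[
M_\lambda(t)=\frac{\Theta_{\lambda,c}(T-t)}{\Theta_{\lambda,c}(T)},\qquad U_\lambda(t)=\frac{c\sinh(G(T-t))}{G\,\Theta_{\lambda,c}(T)}
\]
solve~\eqref{EQ:ODE} with $M_\lambda(0)=1$. Now use
\[
V=\int_Q\big(F(m)-\tfrac12|\nabla u|^2\big),\qquad \int_\Omega(m-1)\,d\bx=0,\qquad W-V=s\int_\Omega u(\cdot,0)\,g_\eps .
\]
With $\iota=0$ for the measurement $V$ and $\iota=1$ for $W$, we find
\begin{equation}\label{EQ:Quadratic}
\begin{gathered}
\cM_F(s)=TF(1)+\frac{s^2}2\sum_{k\ge1}P_F(\lambda_k)\,\hat g_k^2+O(s^3),\\
P_F(\lambda):=\int_0^T(bM_\lambda^2-\lambda U_\lambda^2)\,dt+2\iota\,U_\lambda(0).
\end{gathered}
\end{equation}

For large $\lambda$ we have $M_\lambda=e^{-Gt}$ and $U_\lambda=(G/\lambda-1)e^{-Gt}$, up to exponentially small errors. Therefore, up to such errors,
\[
2P_F(\lambda)=\frac{b-\lambda(G/\lambda-1)^2}{G}+4\iota\,(G/\lambda-1),\qquad G/\lambda=\sqrt{1+c/\lambda}.
\]
Expanding in powers of $1/\lambda$ gives, modulo $O(\lambda^{-4})$,
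\[
2P_F(\lambda)=\begin{cases}
\dfrac b\lambda-\dfrac{c(2b+c)}{4\lambda^2}+\dfrac{c^2(3b+2c)}{8\lambda^3}, & \iota=0,\\[2ex]
\dfrac{b+2c}\lambda-\dfrac{c(2b+3c)}{4\lambda^2}+\dfrac{c^2(3b+4c)}{8\lambda^3}, & \iota=1.
\end{cases}
\]
In terms of $A:=b+c$ and $B:=b+2\iota c$, both cases read
\begin{equation}\label{EQ:Symbol}
2P_F(\lambda)=\frac B\lambda-(-1)^\iota\frac{A^2-B^2}{4\lambda^2}+\frac{2A^3-3BA^2+B^3}{8\lambda^3}+O(\lambda^{-4}).
\end{equation}
This holds uniformly for $F\in\cA$ and $\lambda=\lambda_k$, $k\ge1$, since each $P_F(\lambda_k)$ is bounded on $\cA$.

Write
\[
\bar P(\lambda):=P_{F_1}(\lambda)-P_{F_2}(\lambda)=\alpha_1\lambda^{-1}+\alpha_2\lambda^{-2}+\alpha_3\lambda^{-3}+O(\lambda^{-4}).
\]
Suppose that $\alpha_1,\alpha_2,\alpha_3$ are H\"older small. By~\eqref{EQ:Symbol}, the same is then true, in turn, of $B_1-B_2$, $A_1^2-A_2^2$ and $A_1^3-A_2^3$. Since $|A_1-A_2|^3\le4|A_1^3-A_2^3|$ and the linear map $(b,c)\mapsto(A,B)$ is invertible, the lemma follows. It remains to estimate the $\alpha_i$.

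\emph{Step 2: extraction of the coefficients.} Let $\hat\psi_k=\int_\Omega\psi\phi_k$ and
\[
S(\varrho):=\sum_{k\ge1}\bar P(\lambda_k)\big(e^{-\lambda_k\varrho}\phi_k(\bx_0)-\hat\psi_k\big)^2 .
\]
Every sufficiently small $\varrho>0$ equals $\eps(s)^2$ for some $s\asymp\varrho^{4+d/2}$. By~\eqref{EQ:Free}, \eqref{EQ:Quadratic} and $|f(0)|\le\cE/T$,
\begin{equation}\label{EQ:S}
|S(\varrho)|\le C\varrho^{-d}(s+s^{-2}\cE)+O(\varrho^\infty)\le C\big(\varrho^{4-d/2}+\varrho^{-2d-8}\cE\big).
\end{equation}

Form the fourth difference $\sum_{l=0}^4(-1)^l\binom4lS((1+l)\varrho)$. The coefficients $\hat\psi_k$ decay faster than any power of $\lambda_k$. So the terms of $S$ that contain them add up to a function bounded in $C^4([0,1])$, and they contribute $O(\varrho^4)$. We conclude from~\eqref{EQ:S} that
\begin{equation}\label{EQ:Difference}
\Big|\sum_{i=1}^3\alpha_iZ_i(\varrho)\Big|\le C\big(Z_4(\varrho)+\varrho^{4-d/2}+\varrho^{-2d-8}\cE\big),
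\end{equation}
where
\[
Z_i(\varrho):=\sum_{k\ge1}\lambda_k^{-i}e^{-2\lambda_k\varrho}(1-e^{-2\lambda_k\varrho})^4\phi_k(\bx_0)^2,\qquad1\le i\le4.
\]

By~\eqref{EQ:Kac}, $\mathsf p(t):=\sum_{k\ge1}e^{-\lambda_kt}\phi_k(\bx_0)^2=(4\pi t)^{-d/2}+O(1)$ as $t\to0$. Since $\lambda^{-1}(1-e^{-2\lambda\varrho})=\int_0^{2\varrho}e^{-\lambda t}dt$,
\[
Z_i(\varrho)=\sum_{l=0}^{4-i}(-1)^l\binom{4-i}l\int_{[0,2\varrho]^i}\mathsf p\big(2(1+l)\varrho+t_1+\dots+t_i\big)\,dt_1\cdots dt_i .
\]
Inserting $(4\pi t)^{-d/2}=(2\pi)^{-d}\int_{\bbR^d}e^{-t|\xi|^2}d\xi$, we obtain
\[
Z_i(\varrho)=\varrho^{i-d/2}\int_{\bbR^d}|\xi|^{-2i}e^{-2|\xi|^2}(1-e^{-2|\xi|^2})^4\frac{d\xi}{(2\pi)^d}+O(\varrho^i)\asymp\varrho^{i-d/2}.
\]
The $\alpha_i$ are bounded, so~\eqref{EQ:Difference} yields, for $i=1,2,3$,
\[
|\alpha_i|\le C\varrho+C\varrho^{-C}\Big(\cE+\sum_{l<i}|\alpha_l|\Big).
\]
Three applications of~\eqref{EQ:Optimize} finish the proof.
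\end{proof}

\begin{lemma}\label{LEM:Jet}
For every $k\ge0$, the number $f^{(k)}(0)$ is H\"older small.
\end{lemma}

\begin{proof}
We argue by induction and may assume $k\ge3$. Let $h$ be as in~\eqref{EQ:Taylor} for the cost $F_2$. We claim that
\begin{equation}\label{EQ:Moment}
\int_Qh^k\ge C^{-1}\eps^{d+2}\quad\text{for $s$ close to $0$}.
\end{equation}
Put $h_0=e^{t\Delta}g_\eps$ and $\cT=F_2'(1)\cD\cB$, so that $h=h_0+\cT h$. The operator $I-\cT$ is invertible on $C(Q)$ because $L_{F_2'(1)}$ is. Choose $l\ge2$ such that $\cT^l$ maps $L^1(Q)$ to $C(Q)$, and $r\in(1,k)$ such that $\cT$ maps $L^r(Q)$ to $L^k(Q)$. We have
\[
h-h_0=\sum_{i=1}^{l-1}\cT^ih_0+(I-\cT)^{-1}\cT^lh_0,\qquad \|h_0\|_{L^1}\le C\eps^d.
\]
Hence, for some $\theta\in(0,1)$,
\begin{equation}\label{EQ:Lk}
\|h-h_0\|_{L^k}\le C\|h_0\|_{L^r}\le C\eps^{d\theta}\|h_0\|_{L^k}^{1-\theta}.
\end{equation}
Since $d(k-1)/2\ge1$, the kernel $p^0$ does not belong to $L^k(Q)$. By Fatou's lemma, $\eps^{-d}\|H\|_{L^k(Q)}\to\infty$ as $\eps\to0$. Together with~\eqref{EQ:Free} and~\eqref{EQ:Lk}, this gives $\|h-H\|_{L^k}=o(\|H\|_{L^k})$. As $H>0$ and $\int_QH^k\ge C^{-1}\eps^{d+2}$, the claim~\eqref{EQ:Moment} follows.

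Now insert $sN=sh+O(s^2)$, $\mu=1+O(s)$ and the Taylor expansion of $f$ into~\eqref{EQ:Identity}. We get
\[
|f^{(k)}(0)|\,s^k\int_Qh^k\le C\Big(s^{k+1}+\cE+\sum_{l<k}|f^{(l)}(0)|\Big).
\]
Since $s\,\eps^{-d-2}\asymp s^{6\beta}$, the result follows from~\eqref{EQ:Moment} and~\eqref{EQ:Optimize}.
\end{proof}

\subsection{Reduction to a Volterra equation}

For analytic costs, Lemma~\ref{LEM:Jet} already gives uniqueness. For smooth costs we need to understand the level sets of $N$. Set
\[
\gamma:=\tfrac1{30},\qquad \Lambda:=\gamma\log(1/\eps),\qquad \ell:=d+2.
\]
Fix $\zeta\in C^\infty(\bbR)$ with $\zeta=0$ on $(-\infty,e^{-1}]$ and $\zeta=1$ on $[1,\infty)$. We split~\eqref{EQ:Identity} as
\begin{equation}\label{EQ:Split}
E=\eps^{d+2}E_1+E_2,\qquad E_2:=\int_Qf(sN)\big(1-\zeta(\eps^{-\gamma}N)\big)\mu\,d\bx\,dt .
\end{equation}
Fix the sign of $s=\pm e^\sigma$. We regard $E$, $E_1$, $E_2$ and $\Lambda$ as functions of $\sigma$ on a half-line $(-\infty,\sigma_\pm]$, and we put $\varphi(\sigma):=f(\pm e^\sigma)$.

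\begin{lemma}\label{LEM:Kernel}
For $\eps$ small, we have $-\eps^\gamma\le N\le1$ on $Q$, and
\begin{equation}\label{EQ:Volterra}
E_1(\sigma)=\int_0^\infty\varphi(\sigma-v)\,v^{d/2}K(\sigma,v)\,dv .
\end{equation}
The kernel $K$ is smooth up to $v=0$, vanishes for $v\ge\Lambda+1$, and satisfies $K(\sigma,0)\ge C^{-1}$. Each derivative of $K$, including $K$ itself, is bounded by $Ce^{Cv}$, with $C$ depending on the order.
\end{lemma}

\begin{proof}
Introduce coordinates $(\eta,a)\in\bbR^d\times[0,\infty)$ by $1+\tau=e^{2a/d}$ and $\by=2e^{a/d}\eta$. Then
\[
H=e^{-v_0},\quad v_0:=a+|\eta|^2,\qquad d\bx\,dt=\eps^{d+2}\,\frac{2^{d+1}}d\,e^{(1+2/d)a}\,d\eta\,da .
\]
Moreover $1+\tau\le e^{2v_0}$, $|\by|\le2e^{v_0}$ and $\partial_a=d^{-1}\big(2(1+\tau)\partial_\tau+\by\cdot\nabla_\by\big)$.

Let $\cR:=\{v_0\le\Lambda+3\}$. On $\cR$ we have $|\by|+\tau\le C\eps^{-2\gamma}$, so $\cR$ lies well inside the region of Lemma~\ref{LEM:Regularity}(b). Interpolating on unit cubes between~\eqref{EQ:Close} and the bound for second derivatives, we get $|\nabla_{\by,\tau}(N-H)|\le C\eps^{1/8}$ on $\cR$. Since $\partial_aH=-H$, it follows that
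\[
|N-H|+|\partial_aN+H|\le Ce^{2v_0}\eps^{1/8}\le C\eps^{1/8-3\gamma}H=C\eps^{1/40}H\quad\text{on }\cR.
\]
The constant here does not depend on $\eps_0$. So, for $\eps$ small, $\Phi:=-\log N$ is defined on $\cR$ and satisfies
\begin{equation}\label{EQ:Phi}
|\Phi-v_0|\le\tfrac12,\qquad \tfrac12\le\partial_a\Phi\le2,\qquad \Phi|_{a=0}=|\eta|^2 .
\end{equation}
The last identity is exact, because $N(\cdot,0)=g_\eps$ is a Gaussian near $\bx_0$. In particular $0<N\le1$ on $\cR$. On the rest of $Q$, estimate~\eqref{EQ:Close} gives
\[
|N|\le e^{-\Lambda-3}+C\eps^{1/4}\le e^{-\Lambda-2}
\]
for $\eps$ small. This proves the bounds on $N$, and shows that $\zeta(\eps^{-\gamma}N)$ vanishes outside $\cR$.

Now replace $a$ by $a':=\Phi-|\eta|^2$, keeping $\eta$ fixed. By~\eqref{EQ:Phi}, this is a diffeomorphism of $\cR$ onto a subset of $\{a'\ge0\}$ that contains $\{a'\ge0,\ a'+|\eta|^2\le\Lambda+2\}$. With $v:=a'+|\eta|^2$ we have $N=e^{-v}$, and so
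\[
E_1(\sigma)=\int_{\bbR^d}\int_0^\infty\varphi(\sigma-v)\,\cJ(\sigma,\eta,a')\,da'\,d\eta,\qquad
\cJ:=\frac{2^{d+1}}d\,\frac{e^{(1+2/d)a}\mu}{\partial_a\Phi}\,\zeta(e^{\Lambda-v}).
\]
Here $\cJ$ is extended by zero to $v\ge\Lambda+1$.

By Lemma~\ref{LEM:Regularity}(b) and $N\ge e^{-v_0-1/2}$, each derivative of $\Phi$ and $\mu$ in $(\sigma,\eta,a)$ is bounded by $Ce^{Cv_0}$. Since $\partial_a\Phi\ge\frac12$, implicit differentiation gives the same kind of bound for $a$ as a function of $(\sigma,\eta,a')$. The factor $\zeta(e^{\Lambda-v})$ has bounded derivatives in $(\sigma,v)$. Hence $\cJ$ is smooth, and each of its derivatives is bounded by $Ce^{Cv}$. Also $\cJ(\sigma,0,0)\ge C^{-1}$, because $\mu(\bx_0,0)$ equals $1$ or $1+s$.

Integrating first over the level sets of $v$, we obtain~\eqref{EQ:Volterra} with
\[
K(\sigma,v)=\tilde K(\sigma,\sqrt v),\qquad \tilde K(\sigma,r):=\int_{|\eta|<1}\cJ\big(\sigma,r\eta,r^2(1-|\eta|^2)\big)\,d\eta .
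\]
The function $\tilde K$ is smooth and even in $r$. For such functions,
\[
\frac1{2r}\,\partial_r\tilde K(\sigma,r)=\frac12\int_0^1\partial_r^2\tilde K(\sigma,\theta r)\,d\theta,
\]
which is again smooth and even. Iterating this formula shows that $K$ is smooth up to $v=0$ and has the stated bounds. Finally, $K(\sigma,0)$ is $\cJ(\sigma,0,0)$ times the volume of the unit ball.
\end{proof}

We turn~\eqref{EQ:Volterra} into an equation of the second kind by Abel's classical device.

\begin{lemma}\label{LEM:Inversion}
For all $\sigma\le\sigma_\pm$,
\[
|\varphi(\sigma)|\le C\int_0^{\Lambda(\sigma)+C}e^{Cv}|\varphi(\sigma-v)|\,dv+C\|E_1\|_{C^\ell([\sigma-1,\sigma])}.
\]
\end{lemma}

\begin{proof}
Fix $\zeta_1\in C^\infty([0,\infty))$ with $\zeta_1(0)=1$ and $\zeta_1=0$ on $[1,\infty)$. Let
\[
I(\sigma):=\int_0^1r^{d/2}\zeta_1(r)E_1(\sigma-r)\,dr .
\]
Clearly $|I^{(\ell)}(\sigma)|\le C\|E_1\|_{C^\ell([\sigma-1,\sigma])}$. On the other hand, \eqref{EQ:Volterra} gives
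\[
I(\sigma)=\int_{-\infty}^\sigma\varphi(\sigma')\,(\sigma-\sigma')^{d+1}K_1(\sigma,\sigma-\sigma')\,d\sigma',
\]
where
\[
K_1(\sigma,v):=\int_0^1\theta^{d/2}(1-\theta)^{d/2}\zeta_1(\theta v)\,K\big(\sigma-\theta v,(1-\theta)v\big)\,d\theta .
\]
The kernel $K_1$ is smooth, its derivatives are bounded by $Ce^{Cv}$, and $K_1(\sigma,0)\ge C^{-1}$. It vanishes for $v\ge\Lambda(\sigma)+C$, since $\Lambda'$ is bounded. Differentiating $\ell=d+2$ times,
\[
I^{(\ell)}(\sigma)=(d+1)!\,K_1(\sigma,0)\varphi(\sigma)+\int_0^\infty\varphi(\sigma-v)\,(\partial_\sigma+\partial_v)^\ell\big[v^{d+1}K_1(\sigma,v)\big]\,dv .
\]
Solving for $\varphi(\sigma)$ proves the lemma.
\end{proof}

\subsection{Iteration over scales}

Let $\omega(r):=\max\{|f(z)|:z\in J,\ |z|\le r\}$. Our last smallness condition is $\eps^\gamma\le1/(2+2|s|)$. Define
\[
r_0:=R-1,\qquad r_{k+1}:=\max\{|s|\,\eps(s)^\gamma:\ s\in J,\ |s|\le r_k\},\qquad q:=1+\beta\gamma .
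\]
Then $\omega(r_0)=\|F_1-F_2\|_{C([R^{-1},R])}$. We have $r_1\le\frac12(1-R^{-1})$, so $[-r_1,r_1]\subset J$. We also have $r_{k+1}\le r_k/2$ and $r_{k+1}\asymp r_k^q$. Thus $\log(1/r_k)\to\infty$ and $\log(1/r_{k+1})=q\log(1/r_k)+O(1)$, which implies
\begin{equation}\label{EQ:Scales}
\log(1/r_k)\asymp q^k,\qquad k\ge1.
\end{equation}

\begin{lemma}\label{LEM:Step}
There is a constant $C$ such that, for all $k\ge0$,
\[
\omega(r_k)\le e^{Cq^k}\Big(\cE^{1/2}+\|f\|_{C^\ell([-r_{k+1},r_{k+1}])}\Big).
\]
\end{lemma}

\begin{proof}
Write $r=r_{k+1}$, and let $X$ denote the expression in parentheses. Since $\omega(r)\le X$, it is enough to estimate $f(s)$ for $s\in J$ with $r\le|s|\le r_k$. For such $s$ we have $\eps\ge C^{-1}r^\beta$ throughout the interval $[\sigma-1,\sigma]$.

By~\eqref{EQ:Identity} and Lemma~\ref{LEM:Regularity}(a), all $\sigma$-derivatives of $E$ are bounded. Interpolation between $C^0$ and $C^{2\ell}$ gives $\|E\|_{C^\ell([\sigma-1,\sigma])}\le C\cE^{1/2}$.

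On the support of the integrand of $E_2$ we have $|N|\le\eps^\gamma$, by Lemma~\ref{LEM:Kernel}. So for all parameters in $[\sigma-1,\sigma]$, the argument of $f$ in $E_2$ lies in $[-r,r]$. Differentiating under the integral and using Lemma~\ref{LEM:Regularity}(a), we get
\[
\|E_2\|_{C^\ell([\sigma-1,\sigma])}\le Cr^{-C}\|f\|_{C^\ell([-r,r])}.
\]
By~\eqref{EQ:Split}, $\|E_1\|_{C^\ell([\sigma-1,\sigma])}\le Cr^{-C}X$.

In the integral of Lemma~\ref{LEM:Inversion}, the part where $\sigma-v\le\log r$ is at most $Ce^{C\Lambda}\omega(r)\le Cr^{-C}X$. Hence
\[
|\varphi(\sigma)|\le Cr^{-C}X+C\int_{\log r}^\sigma e^{C(\sigma-\sigma')}|\varphi(\sigma')|\,d\sigma'.
\]
Gronwall's inequality gives $|\varphi(\sigma)|\le Cr^{-C}Xe^{2C(\sigma-\log r)}\le C'r^{-C'}X$. This holds for both signs of $s$, and~\eqref{EQ:Scales} completes the proof.
\end{proof}

To handle the $C^\ell$ norm we need an interpolation inequality with explicit constants. Let $B_n\ge1$ be a bound for $|f|,|f'|,\dots,|f^{(n)}|$ on $J$, valid for all $F_1,F_2\in\cA$.

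\begin{lemma}\label{LEM:Interpolation}
For $0<r\le r_1$ and every integer $n>\ell$,
\[
\|f\|_{C^\ell([-r,r])}\le C\,n^{2\ell}r^{-\ell}B_n^{\ell/n}\,\omega(r)^{1-\ell/n},
\]
where $C$ depends only on $\ell$.
\end{lemma}

\begin{proof}
We may assume that $\omega:=\omega(r)>0$. Each point of $[-r,r]$ lies in a subinterval of length $L:=r(\omega/B_n)^{1/n}\le r<1$. On it, let $P$ be a Taylor polynomial of $f$ of degree $n-1$. Then $|f^{(i)}-P^{(i)}|\le B_nL^{n-i}\le\omega L^{-i}$ for $i\le\ell$, and in particular $|P|\le2\omega$. Markov's inequality for polynomials gives $|P^{(i)}|\le2\omega(2n^2/L)^i$. Hence $|f^{(i)}|\le Cn^{2\ell}L^{-\ell}\omega$ for $i\le\ell$.
\end{proof}

We can now finish the proof of Theorem~\ref{THM:Main}. Choose integers $n_k>\ell$, and put $\pi_k:=\prod_{i=0}^{k-1}(1-\ell/n_i)$, in one of the following two ways.

\smallskip
\noindent\emph{For (a) and (b).} Fix $\vartheta\in(0,1)$. Take $n_k=n$ constant and so large that $(1-\ell/n)q=q^{\vartheta'}$ with $\vartheta'>\vartheta$. Then $\pi_kq^k=q^{\vartheta'k}$.

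\smallskip
\noindent\emph{For (c).} Take $n_k=\ell(k+2)^2$. Then $\frac12\le\pi_k\le1$. By~\eqref{EQ:Gevrey} we may take $B_n=2C_0^{n+1}n^{\varsigma n}$, so that $n_k^{2\ell}B_{n_k}^{\ell/n_k}$ grows at most polynomially in $k$.

\smallskip
Let $X_k:=\omega(r_k)+\cE^{1/2}$. These numbers are uniformly bounded. With either choice, Lemmas~\ref{LEM:Step} and~\ref{LEM:Interpolation} and~\eqref{EQ:Scales} give
\[
X_k\le e^{Cq^k}X_{k+1}^{1-\ell/n_k},\qquad k\ge0.
\]
With either choice we also have $\sum_{i<k}\pi_iq^i\le C\pi_kq^k$. Iterating, we find a constant $C_1$ such that
\begin{equation}\label{EQ:Iterated}
X_0\le\exp\Big(C\sum_{i<k}\pi_iq^i\Big)X_k^{\pi_k}\le\big(e^{C_1q^k}X_k\big)^{\pi_k},\qquad k\ge1.
\end{equation}

Having fixed $C_1$, use~\eqref{EQ:Scales} to choose an integer $l$ with $r_k^l\le e^{-(C_1+1)q^k}$ for all $k\ge1$. By Taylor's formula and Lemma~\ref{LEM:Jet}, there is $\kappa_1>0$ such that $X_k\le C(r_k^l+\cE^{\kappa_1})$ for all $k\ge1$. Inserting this into~\eqref{EQ:Iterated}, we obtain
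\begin{equation}\label{EQ:Final}
\omega(r_0)\le C\exp(-\pi_kq^k)\qquad\text{whenever }k\ge1\text{ and }\cE^{\kappa_1}\le e^{-(C_1+1)q^k}.
\end{equation}

If $\cE=0$, we let $k\to\infty$ in~\eqref{EQ:Final} and conclude that $F_1=F_2$ on $[R^{-1},R]$.

If $\cE>0$ is small, we take the largest $k$ allowed in~\eqref{EQ:Final}, so that $q^k\asymp|\log\cE|$. The first choice of $n_k$ gives $\omega(r_0)\le C\exp(-C^{-1}|\log\cE|^{\vartheta'})$, which implies (b) because $\vartheta'>\vartheta$. The second gives $\omega(r_0)\le C\exp(-C^{-1}|\log\cE|)$, which is (c). When $\cE$ is bounded away from zero, both estimates hold after increasing $C$.

It remains to prove the converse in (a). Suppose that $F_1=F_2$ on $[R^{-1},R]$, and let $s\in J\setminus\{0\}$. By Lemma~\ref{LEM:Kernel}, at each point $m_2-1=sN$ lies either between $0$ and $s$ or in $[-r_1,r_1]$. So $m_2$ takes its values in $[R^{-1},R]$, and $(u_2,m_2)$ also solves~\eqref{EQ:MFG} with the cost $F_1$. By the uniqueness in Theorem~\ref{THM:Forward}, it equals $(u_1,m_1)$. Since also $E(0)=Tf(0)=0$, we have $\cE=0$. \hfill$\square$

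\section{Concluding remarks}
\label{SEC:Conclusion}

We have shown that a smooth state-independent running cost with $F'(1)\notin\Sigma$ is determined by either average in~\eqref{EQ:Data} along one curve of probability densities. The part of the curve with peak densities in $[R^{-1},R]$ determines the cost on exactly that interval, and under Gevrey bounds it does so with H\"older stability.

The result has several limits. Near $m=1$ the curve is universal, but to reach a prescribed interval of densities its width has to be chosen from a priori information on the cost. We do not know whether one curve can serve all admissible costs on $(0,\infty)$. For $F'(1)\in\Sigma$, our construction does not define the measurement. The exponents $\beta$ and $\gamma$ were chosen for convenience, the exponent $\kappa$ is not explicit, and we have not decided whether H\"older stability holds on every admissible class.

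Finally, the proof uses the fact that $m=1$ is an equilibrium density for every cost. It therefore does not cover the state-dependent costs $G(m)+f(\bx)$ proposed at the end of~\cite{RSWZ}. It would be interesting to know whether these can also be recovered from data with no more parameters than the unknowns.

{\small
\begin{thebibliography}{99}

\bibitem{CD}
{\sc J.~R. Cannon and P.~DuChateau}, {\em Structural identification of an unknown source term in a heat equation}, Inverse Problems, 14 (1998), pp.~535--551.

\bibitem{DR}
{\sc P.~DuChateau and W.~Rundell}, {\em Unicity in an inverse problem for an unknown reaction term in a reaction-diffusion equation}, J. Differential Equations, 59 (1985), pp.~155--164.

\bibitem{GM}
{\sc M.~G. Garroni and J.-L. Menaldi}, {\em Green Functions for Second Order Parabolic Integro-Differential Problems}, Longman, 1992.

\bibitem{ILY}
{\sc O.~Imanuvilov, H.~Liu, and M.~Yamamoto}, {\em Lipschitz stability for determination of states and inverse source problem for the mean field game equations}, Inverse Problems and Imaging, 18 (2024).

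\bibitem{IY}
{\sc O.~Imanuvilov and M.~Yamamoto}, {\em Global {L}ipschitz stability for an inverse coefficient problem for a mean field game system}, arXiv:2307.04025, (2023).

\bibitem{KLWZ}
{\sc Y.~Kian, H.~Liu, L.-L. Wang, and G.-H. Zheng}, {\em Determination and reconstruction of a semilinear term from point measurements}, arXiv:2411.09922, (2024).

\bibitem{KMV}
{\sc R.~Killip, J.~Murphy, and M.~Visan}, {\em The scattering map determines the nonlinearity}, arXiv:2207.02414, (2022).

\bibitem{KMV2}
{\sc R.~Killip, J.~Murphy, and M.~Visan}, {\em Determination of {S}chr\"odinger nonlinearities from the scattering map}, arXiv:2402.03218, (2024).

\bibitem{LSU}
{\sc O.~A. Lady\v{z}enskaja, V.~A. Solonnikov, and N.~N. Ural'ceva}, {\em Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LL}
{\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

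\bibitem{Lieberman}
{\sc G.~M. Lieberman}, {\em Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LLZ}
{\sc H.~Liu, C.~W.~K. Lo, and S.~Zhang}, {\em Decoding a mean field game by the {C}auchy data around its unknown stationary states}, arXiv:2405.18943, (2024).

\bibitem{LLZ-survey}
{\sc H.~Liu, C.~W.~K. Lo, and S.~Zhang}, {\em Inverse problems for mean field games}, arXiv:2503.14914, (2025).

\bibitem{LMZ}
{\sc H.~Liu, C.~Mou, and S.~Zhang}, {\em Inverse problems for mean field games}, Inverse Problems, 39 (2023), p.~085003.

\bibitem{LZ22}
{\sc H.~Liu and S.~Zhang}, {\em On an inverse boundary problem for mean field games}, arXiv:2212.09110, (2022).

\bibitem{LZ24}
{\sc H.~Liu and S.~Zhang}, {\em Inverse boundary problem for a mean field game system with probability density constraint}, arXiv:2402.13274, (2024).

\bibitem{Ren-survey}
{\sc K.~Ren}, {\em An excursion into inverse problems for nonlinear {PDE}s}, arXiv:2612.44036, (2026).

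\bibitem{RSW}
{\sc K.~Ren, N.~Soedjak, and K.~Wang}, {\em Unique determination of cost functions in a multipopulation mean field game model}, arXiv:2312.01622, (2023).

\bibitem{RSWZ}
{\sc K.~Ren, N.~Soedjak, K.~Wang, and H.~Zhai}, {\em Reconstructing a state-independent cost function in a mean-field game model}, arXiv:2402.09297, (2024).

\end{thebibliography}
}

\end{document}
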